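\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\z}{\mathbf 0}
\newcommand{\suc}{\mathbf S}
\newcommand{\jn}{\;\mathsf N}
\newcommand{\jb}{\;\mathsf B}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\hs}{\mathrel{\triangleright}}
\newcommand{\vr}{\vdash_{\mathrm R}}
\newcommand{\ev}{\Downarrow}
\newcommand{\val}{\rightsquigarrow}
\newcommand{\To}{\Rightarrow}
\newcommand{\Both}{\Leftrightarrow}
\newcommand{\rrep}{\mathit{rrep}\,}
\newcommand{\rmat}{\mathit{rmat}\,}

\begin{document}

\title{Short Proofs for Facts and Fictions in Omega Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
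\maketitle

\noindent
Ford's Omega Grounded Arithmetic (OGA) adds a restricted form of
excluded middle to the paracomplete arithmetic RGA.  Ford showed that
a sentence with a fact/fiction value is provable in OGA exactly when
it is super-true; that OGA proves excluded middle for every search over
a primitive-recursive step function, while RGA does not; and that OGA
has a G\"odel sentence which is a fiction and can be consistently
adopted.  We give short proofs of all three results from the inference
rules.  Completeness takes one pass through a list of the atoms, with
no use of Zorn's lemma.  The other two results share a single model,
whose quantifier clause asks for a derivation from a fixed context.
With the empty context the model shows that RGA decides only the
sentences it proves or refutes.  With an inconsistent context it is an
$\omega$-model of OGA.  One soundness induction therefore serves both
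systems, and one diagonal point supplies both the fiction and the
separation.

\section{Introduction}
\label{sec:intro}

An arithmetic that allows arbitrary recursive definitions contains
formulas that never evaluate, so it must be sparing with excluded
middle.  Reflective Grounded Arithmetic (RGA)~\cite{rga} withholds that
law even from some statements that a search succeeds.  Omega Grounded
Arithmetic (OGA)~\cite{oga} restores it for a universal statement
whenever it is provable for the body.  Ford developed the metatheory of
this extension in Isabelle/HOL, on top of the metatheory of RGA.  This
paper gives a shorter route to its three principal results, which we
collect in one statement.  A system \emph{decides} $\varphi$ when it
proves $\varphi\lor\neg\varphi$; the other terms are defined in
Sections~\ref{sec:complete} and~\ref{sec:decided}.

\begin{thm}[main theorem; Ford~\cite{oga}]
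\label{thm:main}
\leavevmode
\begin{enumerate}
\item \emph{Completeness.}  If $\varphi$ has a fact/fiction value $b$,
  then OGA proves $\varphi$ iff $b$ is true under every admissible
  valuation.
\item \emph{Separation.}  For every primitive-recursive step function
  $f$, OGA decides each search sentence of $f$ and the totality
  sentence of $f$.  If the set of inputs at which $f$ hits is not
  recursive, then RGA fails to decide some search sentence of $f$.
\item \emph{The G\"odel fiction.}  Some primitive-recursive step
  function hits everywhere, while OGA neither proves nor refutes its
  totality sentence $G$.  This $G$ is a decided fiction with pedigree
  $\{G\}$, and each of $G$ and $\neg G$ is separately consistent with
  OGA.
\end{enumerate}
\end{thm}

Part~1 is Theorem~4.2 of~\cite{oga}.  Part~2 comprises its Theorems~4.3
and~5.1 and Corollary~5.1, and part~3 its Theorems~6.6, 6.7 and~6.10.
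The first is printed there for well-formed $\varphi$, with the
existence of a value left tacit.  We also prove a version for terms
without a value (Theorem~\ref{thm:complete}), and
Remark~\ref{rem:unvalued} explains why it has to be phrased
differently.

\paragraph{One pass.}
To find a valuation against an unprovable $\varphi$, go through the
atoms in order and give each a sign that leaves $\varphi$ unprovable.
The result is automatically admissible, because contradictory signs
would prove $\varphi$.

\paragraph{One model.}
The larger saving is in parts~2 and~3.  In~\cite{oga} they rest on two
semantics with two soundness theorems: the reflective semantics of
RGA, which searches through coded proofs, and the $\omega$-completion.
We count a universal as true when all its instances are true and RGA
derives it from a context $\Delta$.  The soundness proof works for
every $\Delta$, true or not.  Taking $\Delta$ empty limits what RGA can
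decide.  Taking $\Delta$ inconsistent makes the derivability condition
vacuous, and then the new rule of OGA is sound as well.

\paragraph{Contributions.}
The theorems are Ford's.  This paper contributes the following proofs.
\begin{itemize}
\item A choice-free completeness proof, carrying out a simplification
  that~\cite[\S7.2]{oga} proposes and leaves undone
  (Section~\ref{sec:complete}).
\item A single soundness proof for RGA and OGA, with no coding of
  syntax (Section~\ref{sec:model}).
\item A direct proof that searches are decided
  (Section~\ref{sec:decided}), and a derivation of the fiction and the
  separation from the same diagonal point (Section~\ref{sec:meta}).
\end{itemize}
No result of~\cite{oga} is assumed.  One theorem of~\cite{rga} is
quoted in Section~\ref{sec:fafi}, only to match our use of the word
``grounded'' with Ford's.

\medskip\noindent
\textbf{AI disclosure:} this paper was written by an AI system.  Its
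proofs have not been machine-checked.

\section{Background: The Systems RGA and OGA}
\label{sec:systems}

We use the calculus of~\cite[\S3]{oga}, with named variables in place
of de Bruijn indices.  The (well-formed) \emph{terms} are
\[
t ::= x \mid \bot \mid \z \mid \suc t \mid t=t \mid \neg t \mid t\lor t
      \mid \lambda x.t \mid t\,t \mid \cR \mid \cA .
\]
Here $\bot$ is a divergent term, $\cR$ is the recursor and $\cA$ is the
universal quantifier.  Application associates to the left, $\vec u$ is
a possibly empty list of arguments, and $\num n$ is the numeral
$\suc^n\z$.  A \emph{sentence} is a closed term.  We abbreviate $a=a$
by $a\jn$, $a\lor\neg a$ by $a\jb$, $\neg(a=b)$ by $a\ne b$, and
$\neg(\neg a\lor\neg b)$ by $a\land b$.  The \emph{head steps} are
\[
(\lambda x.b)\,a\,\vec u \hs b[a/x]\,\vec u,\qquad
\cR\,g\,h\,\z\,\vec u \hs g\,\vec u,\qquad
\cR\,g\,h\,(\suc\num k)\,\vec u \hs
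   h\,\num k\,(\cR\,g\,h\,\num k)\,\vec u .
\]

Judgments $\Gamma\vdash c$ have a finite set $\Gamma$ of hypotheses.
The structural rules are hypothesis, weakening, cut, and substitution
(from $\Gamma\vdash c$ infer $\Gamma[s/x]\vdash c[s/x]$).  The other
rules of RGA follow.  An arbitrary context $\Gamma$ is understood,
$\Both$ marks a two-way rule, and a bracketed premise has additional
hypotheses.

\begin{center}\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\emph{truth values} &
  $a\Both a=\num1$;\quad $\neg a\Both a=\num0$\\
\emph{negation} &
  $a\Both\neg\neg a$;\quad $a,\ \neg a\To c$ (explosion)\\
\emph{disjunction} &
  $a\To a\lor b$;\quad $b\To a\lor b$;\quad
  $a\lor b,\ [a\vdash c],\ [b\vdash c]\To c$ (cases)\\
& $\neg a,\ \neg b\To\neg(a\lor b)$;\quad
  $\neg(a\lor b)\To\neg a$;\quad $\neg(a\lor b)\To\neg b$\\
\emph{equality} &
  $a\jn\Both a=a$;\quad $a=b\To b=a$;\quad $a\ne b\To b\ne a$\\
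& $a\jn,\ b\jn\To(a=b)\jb$;\quad $(a=b)\jb\To(a\jn)\land(b\jn)$\\
\emph{numbers} &
  $\To\z\jn$;\quad $a\jn\Both\suc a\jn$;\quad $a\jn\To\suc a\ne\z$\\
& $a\ne b\Both\suc a\ne\suc b$;\quad $\suc a=\suc b\To a=b$;\quad
  $\bot\jn\To c$\\
\hline
\emph{replacement} & $a=b,\ p[a/x]\To p[b/x]$\\
\emph{induction} &
  $c[\z/x],\ [x\jn,\,c\vdash c[\suc x/x]],\ a\jn\To c[a/x]$
  \quad($x$ not free in $\Gamma$)\\
\emph{conversion} &
  for $c\hs c'$:\quad $c\Both c'$;\quad $\neg c\To\neg c'$;\quad
  $c'\jn\To c=c'$\\
\emph{unfolding} &
  $m\jn,\ (h\,m\,(\cR\,g\,h\,m))\jn\To
   \cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$\\
$\cA I$,\ $\cA E$ &
  $[x\jn\vdash u\,x]\To\cA\,u$;\quad $\cA\,u,\ a\jn\To u\,a$\\
$\neg\cA I$,\ $\neg\cA E$ &
  $\neg(u\,a),\ a\jn\To\neg(\cA\,u)$;\quad
  $\neg(\cA\,u),\ [x\jn,\,\neg(u\,x)\vdash c]\To c$
\end{tabular}
\end{center}
In $\cA I$ and $\neg\cA E$ the variable $x$ is fresh.  OGA has one
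further rule, in which $x$ is not free in $u$:
\[
\cA\,(\lambda x.(u\,x)\jb)\ \To\ (\cA\,u)\jb .\tag{ATI}
\]
We write $\vr$ for derivability in RGA and $\vdash$ for derivability in
OGA.  An infinite set derives whatever its finite subsets derive.  A
set is \emph{consistent} if OGA derives from it no pair $c,\neg c$.

Three derived rules of both systems will be used often.
\begin{itemize}
\item[(D1)] Given $a=b$, either side may be rewritten to the other, by
  symmetry and replacement.  Hence equality is transitive, and $a=b$
  yields $a\jn$.
\item[(D2)] If $t\hs t'$, then $t'=s$ yields $t=s$: we have $t'\jn$ by
  (D1), and so $t=t'$ by conversion.  In particular $t'\jn$ yields
  $t\jn$.
\item[(D3)] The number rules and symmetry give $\num n=\num n$, and
  $\num m\ne\num n$ when $m\ne n$.
\end{itemize}

\section{Completeness: Provability and Super-Truth}
\label{sec:complete}

\subsection{The Fact/Fiction Semantics}
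\label{sec:fafi}

We spell out the definitions described in \S4 and Appendix~A
of~\cite{oga}.  An \emph{atom} is a term $\alpha=\cA\,u$ such that
$\vdash\cA\,(\lambda x.(u\,x)\jb)$.  By ATI, OGA decides every atom.  A
term $\varphi$ is \emph{grounded true} if $\vr\varphi$ and
\emph{grounded false} if $\vr\neg\varphi$.  This agrees with Ford's
operational notion by the theorem of~\cite{rga} that a well-formed
term, open or closed, is grounded true iff RGA proves it.

A \emph{fact/fiction value} is a Boolean combination of $\mathsf T$,
$\mathsf F$ and indeterminates $x_\alpha$, one for each atom.  The
relation $\varphi\val b$ is generated by five clauses:
\begin{itemize}
\item $\varphi\val\mathsf T$ if $\varphi$ is grounded true, and
  $\varphi\val\mathsf F$ if it is grounded false;
\item $\alpha\val x_\alpha$ for each atom $\alpha$;
\item $\neg\varphi\val\neg b$ if $\varphi\val b$, and
  $\varphi\lor\psi\val b\lor b'$ if $\varphi\val b$ and $\psi\val b'$.
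\end{itemize}
A \emph{fiction} is a term that has such a value and that OGA neither
proves nor refutes.  The \emph{pedigree} of a value is the set of atoms
occurring in it that are fictions.

A \emph{valuation} $w$ assigns $0$ or $1$ to each $x_\alpha$, and hence
to each value.  Its \emph{commitments} are
\[
L_w=\{\alpha : w(x_\alpha)=1\}\cup\{\neg\alpha : w(x_\alpha)=0\}.
\]
The finite subsets of $L_w$ are Ford's ``honest contexts'', and $w$ is
\emph{admissible} if $L_w$ is consistent.  A value $b$ is
\emph{super-true} if $w(b)=1$ for every admissible $w$.

\subsection{The Characterisation}

\begin{thm}[completeness]
\label{thm:complete}
For every term $\varphi$, we have $\vdash\varphi$ iff
$L_w\vdash\varphi$ for all admissible $w$.  If $\varphi\val b$ and $w$
is admissible, then $L_w\vdash\varphi$ iff $w(b)=1$.  Hence, when
$\varphi\val b$, we have $\vdash\varphi$ iff $b$ is super-true.
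\end{thm}

\begin{proof}
A theorem is derivable from every $L_w$.  Conversely, suppose
$\nvdash\varphi$, and list the atoms without repetition as
$\alpha_0,\alpha_1,\dots$.  Put $H_0=\emptyset$ and
\[
H_{i+1}=
\begin{cases}
H_i\cup\{\alpha_i\} & \text{if } H_i,\alpha_i\nvdash\varphi,\\
H_i\cup\{\neg\alpha_i\} & \text{otherwise.}
\end{cases}
\]
If $H_{i+1}\vdash\varphi$, then both extensions of $H_i$ derive
$\varphi$, so $H_i\vdash\varphi$ by cases on $\alpha_i\jb$.  Thus no
$H_i$ derives $\varphi$.  Their union is $L_w$ for a valuation $w$, and
$L_w\nvdash\varphi$.  By explosion, $w$ is admissible.

For the second claim, induction on $\varphi\val b$ shows for any $w$
that
\[
L_w\vdash\varphi\ \text{ if } w(b)=1,\qquad
L_w\vdash\neg\varphi\ \text{ if } w(b)=0 .
\]
Constants and atoms satisfy this by definition.  Negation uses
$a\To\neg\neg a$.  A disjunction of value $1$ is introduced from a
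disjunct of value $1$, and one of value $0$ is refuted by
$\neg a,\neg b\To\neg(a\lor b)$.  When $w$ is admissible the two
conclusions exclude each other, which gives the equivalence.
\end{proof}

This proves part~1 of Theorem~\ref{thm:main}.  The proof applies to any
choice of atoms that OGA decides, and to any base clauses that give
$\mathsf T$ only to theorems and $\mathsf F$ only to refutable terms.

\section{Semantics: One Model for Both Systems}
\label{sec:model}

\subsection{Evaluation Relative to a Context}

Fix any finite set $\Delta$ of sentences.  Let $\ev_\Delta$, or simply
$\ev$, be the least relation between sentences and natural numbers that
is closed under these clauses.
\begin{enumerate}
\item[(E1)] $\z\ev0$.  If $a\ev n$, then $\suc a\ev n+1$.
\item[(E2)] If $a\ev m$ and $b\ev n$, then $(a=b)\ev1$ when $m=n$, and
  $(a=b)\ev0$ otherwise.
\item[(E3)] If $a\ev i$ with $i\le1$, then $\neg a\ev1-i$.
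\item[(E4)] If $a\ev1$ or $b\ev1$, then $a\lor b\ev1$.  If $a\ev0$ and
  $b\ev0$, then $a\lor b\ev0$.
\item[(E5)] If $b[a/x]\,\vec u\ev n$, then
  $(\lambda x.b)\,a\,\vec u\ev n$.
\item[(E6)] If $a\ev0$ and $g\,\vec u\ev n$, or if $a\ev k+1$ and
  $h\,\num k\,(\cR\,g\,h\,\num k)\,\vec u\ev n$, then
  $\cR\,g\,h\,a\,\vec u\ev n$.
\item[(E7)] If $u\,\num k\ev0$ for some $k$, then $\cA\,u\ev0$.  If
  $u\,\num k\ev1$ for all $k$, \emph{and $\Delta\vr\cA\,u$}, then
  $\cA\,u\ev1$.
\end{enumerate}
Call $t$ \emph{true} if $t\ev1$.  The members of $\Delta$ need not be
true.

The context $\Omega=\{\bot\jn\}$ derives every term, so for
$\Delta=\Omega$ the side condition in (E7) always holds, and a
universal is evaluated by its instances alone.  We call $t$
\emph{$\omega$-true} if $t\ev_\Omega1$.  This is our explicit version
of the $\omega$-completion, which~\cite{oga} describes in prose.  The
statement of Theorem~\ref{thm:main} does not depend on it.

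\begin{lem}[evaluation]
\label{lem:eval}
For every $\Delta$, the following hold of closed terms.
\begin{enumerate}
\item[(a)] If $t\ev m$ and $t\,\vec v\ev n$, then $\vec v$ is empty and
  $m=n$.  In particular, a term evaluates to at most one number.
\item[(b)] If $t\hs t'$, then $t\ev n$ iff $t'\ev n$.
\item[(c)] If $t\ev n$, then $\Delta\vr t=\num n$.
\item[(d)] If $a\ev k$, $b\ev k$ and $p[a/x]\ev n$, then $p[b/x]\ev n$.
\end{enumerate}
\end{lem}

\begin{proof}
Each term is uniquely a \emph{head}, which is not an application,
applied to a list of arguments.  The head determines which of
(E1)--(E7) can evaluate the term.

(a) Induct on $t\ev m$, for all $\vec v$ and $n$.  The terms $t$ and
$t\,\vec v$ have the same head.  Clauses (E1)--(E4) and (E7) fix the
number of arguments, so in those cases $\vec v$ is empty.  If
$m\ne n$, the two evaluations would have premises giving different
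numbers to the same operand or instance, contrary to the induction
hypothesis.  For (E5), apply the hypothesis to the premise.  For (E6),
the hypothesis for $a$ shows that both evaluations take the same branch
with the same $k$; then apply it to the other premise.

(b) The only clause that can evaluate $t$ is (E5) or (E6).  Since
$\num k$ evaluates to $k$ and to nothing else, the premises of that
clause amount to $t'\ev n$.

(c) Induct on $t\ev n$.  By the truth-value rules, the goal is
equivalent to $\Delta\vr t$ when $n=1$ and to $\Delta\vr\neg t$ when
$n=0$.  For (E1) and (E2), rewrite the operands to numerals and use
(D3).  For (E3) and (E4), use $a\To\neg\neg a$ and the rules
introducing $a\lor b$ and $\neg(a\lor b)$.  For (E5), use (D2).  For
(E6), rewrite $a$ to its numeral and use (D2).  The first half of (E7)
follows by $\neg\cA I$.  In the second half, the goal is the side
condition.

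(d) Induct on $p[a/x]\ev n$, for all $p$ with at most $x$ free.  If the
head of $p$ is $x$, then (a) forces $p=x$ and $n=k$, and $b\ev k$ is
given.  Otherwise $p$ already has the shape required by the last
clause.  Each evaluation premise then has the form $q[a/x]\ev j$, and
the corresponding premise for $p[b/x]$ is $q[b/x]\ev j$.  (For (E5)
this holds because substitution commutes with $\beta$-contraction.)
The induction hypothesis supplies these premises.  The side condition
of (E7) transfers by rewriting, since $\Delta\vr a=\num k$ and
$\Delta\vr b=\num k$ by (c).
\end{proof}

\subsection{Soundness}

\begin{thm}[soundness]
\label{thm:sound}
Let $\sigma$ substitute sentences for all variables, and suppose that
every member of $\Gamma\sigma$ is true.  If $\Gamma\vr c$, then
$c\sigma$ is true.  When $\Delta=\Omega$, the same holds for
$\Gamma\vdash c$.
\end{thm}

\begin{proof}
Induct on the derivation, for all $\sigma$.  Hypothesis, weakening and
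cut are immediate.  For substitution, apply the induction hypothesis to
$\sigma[x\mapsto s\sigma]$.  In the other cases we suppress $\sigma$,
and (a)--(d) refer to Lemma~\ref{lem:eval}.

By (E1)--(E4), $a\jn$ is true iff $a$ evaluates to a number, $a\jb$ is
true iff $a$ evaluates to $0$ or $1$, and $\neg a$ is true iff
$a\ev0$.  Likewise $a=b$ is true iff the two sides evaluate to equal
numbers, and $a\ne b$ iff they evaluate to different ones.  Results are
unique by (a), and $\bot$ has none.  Every rule above the line in the
table can be read off from these facts and (E1)--(E4).  The remaining
rules are as follows.

\emph{Replacement} is (d).  \emph{Conversion} is (b), since head steps
survive substitution.

\emph{Induction.}  The first two premises, with $x\mapsto\num k$ in the
second, make $c[\num k/x]$ true for every $k$ in turn.  The third gives
$a\ev k$ for some $k$, so $c[a/x]$ is true by (d).

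\emph{Unfolding.}  The premises give $m\ev k$ and
$h\,m\,(\cR\,g\,h\,m)\ev n$.  By (d),
$h\,\num k\,(\cR\,g\,h\,\num k)\ev n$, and so
$\cR\,g\,h\,(\suc m)\ev n$ by (E6).

\emph{$\cA E$ and $\neg\cA I$.}  We have $a\ev k$ for some $k$.  By
(d), $u\,a$ and $u\,\num k$ evaluate alike.  Now use (E7).

\emph{$\neg\cA E$.}  By (E7), $u\,\num k\ev0$ for some $k$.  Use the
second premise with $x\mapsto\num k$.

\emph{$\cA I$.}  The premise with $x\mapsto\num k$ makes every
$u\,\num k$ true.  It remains to check the side condition, which is
automatic for $\Omega$.  Otherwise we are in an RGA derivation, so
$\Gamma\vr\cA\,u$, and substitution gives
$\Gamma\sigma\vr(\cA\,u)\sigma$.  By (c), RGA derives each member of
$\Gamma\sigma$ from $\Delta$.  Weakening and cut give
$\Delta\vr(\cA\,u)\sigma$.

\emph{ATI}, for $\Delta=\Omega$.  By the premise and (b), each
$u\,\num k$ evaluates to $0$ or $1$.  Either some instance gives $0$ or
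all give $1$.  By (E7), $\cA\,u$ then evaluates to $0$ or $1$.
\end{proof}

\begin{cor}[the empty context]
\label{cor:rga}
If RGA decides a sentence, then RGA proves it or refutes it.
\end{cor}

\begin{proof}
If $\vr\varphi\jb$, then $\varphi\ev_\emptyset1$ or
$\varphi\ev_\emptyset0$.  Apply Lemma~\ref{lem:eval}(c) and the
truth-value rules.
\end{proof}

\begin{cor}[the inconsistent context]
\label{cor:oga}
Every sentence that OGA derives from $\omega$-true sentences is
$\omega$-true.  Every set of $\omega$-true sentences, and hence every
union of such sets, is consistent.
\end{cor}

\begin{proof}
Take $\Delta=\Omega$.  By Lemma~\ref{lem:eval}(a), $c\sigma$ and
$\neg c\sigma$ cannot both be true.
\end{proof}

\section{Decidedness of Searches}
\label{sec:decided}

\subsection{Search Sentences}

A term $F(\vec x)$, with free variables among $\vec x$,
\emph{represents} a function $f$ if
\[
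x_1\jn,\dots,x_r\jn\vr F(\vec x)\jn
\qquad\text{and}\qquad
\vr F(\num{n_1},\dots,\num{n_r})=\num{f(n_1,\dots,n_r)}
\quad\text{for all }\vec n .
\]
By substitution and cut, $F(\vec a)\jn$ is then derivable in any
context in which each $a_i\jn$ is.

\begin{lem}[compilation]
\label{lem:compile}
Every primitive-recursive function has a representing term.
\end{lem}

\begin{proof}
The terms $\z$, $\suc x$ and $x_i$ represent the initial functions.
For composition, substitute representing terms into one another; the
first property follows from the preceding remark and the second from
(D1).  Suppose $f(\vec x,0)=g(\vec x)$ and
$f(\vec x,y+1)=h(\vec x,y,f(\vec x,y))$, where $G$ represents $g$ and
$H$ represents $h$.  Suppressing $\vec x$, put
$K=\lambda y.\lambda z.H(y,z)$ and $F(y)=\cR\,G\,K\,y$.  Then
\[
F(\z)\hs G,\qquad
F(\suc\num k)\hs K\,\num k\,F(\num k),\qquad
K\,a\,b\hs(\lambda z.H(a,z))\,b\hs H(a,b).
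\]
The numeral equations follow from (D1) and (D2) by induction on $k$.
For $F(y)\jn$ use the induction rule.  The base case follows from
$G\jn$ by (D2).  For the step, $y\jn$ and $F(y)\jn$ give
$H(y,F(y))\jn$, hence $(K\,y\,F(y))\jn$ by (D2).  Unfolding and (D1)
give $F(\suc y)\jn$.
\end{proof}

A \emph{step function} is a binary primitive-recursive $f$, given with
a representing term $F$.  Any such term will do, so nothing below
depends on this particular compiler.  We say that $f$ \emph{hits} at
$n$ if $f(n,s)\ne0$ for some $s$, and write $W_f$ for the set of such
$n$.  Following Ford's notation, put
\[
\rmat f\,a=\lambda s.\,(F(a,s)=\z),\qquad
\rrep f=\lambda x.\,\neg\bigl(\cA\,(\rmat f\,x)\bigr).
\]
The \emph{search sentences} of $f$ are the terms $(\rrep f)\,\num n$.
Its \emph{totality sentence} is $\cA\,(\rrep f)$.

\subsection{OGA Decides Them All}

\begin{thm}[searches are decided]
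\label{thm:decided}
Let $f$ be a step function.  If $\Gamma\vdash a\jn$, then
$\Gamma\vdash((\rrep f)\,a)\jb$.  The sentences
$\cA\,(\rmat f\,\num n)$ and $\cA\,(\rrep f)$ are atoms, and so OGA
decides them.
\end{thm}

\begin{proof}
We use three closure properties, valid in any context.
\begin{enumerate}
\item[(i)] $t\jb$ yields $(\neg t)\jb$, by cases and double negation.
\item[(ii)] If $t\hs t'$, then $t'\jb$ yields $t\jb$.  The two cases
  give $t'=\num1$ and $t'=\num0$, and (D2) carries each equation to
  $t$.
\item[(iii)] If $\Gamma,x\jn\vdash(u\,x)\jb$ with $x$ fresh, then
  conversion and $\cA I$ give
  $\Gamma\vdash\cA\,(\lambda x.(u\,x)\jb)$, and ATI gives
  $\Gamma\vdash(\cA\,u)\jb$.  When $\Gamma$ is empty, $\cA\,u$ is thus
  an atom.
\end{enumerate}
For fresh $s$ we have $\Gamma,s\jn\vdash F(a,s)\jn$, so in that context
the equality rules decide $F(a,s)=\z$.  By (ii) and (iii),
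$\Gamma\vdash(\cA\,(\rmat f\,a))\jb$.  By (i) and (ii),
$\Gamma\vdash((\rrep f)\,a)\jb$.  The case $\Gamma=\emptyset$,
$a=\num n$ gives the first atom.  The case $\Gamma=\{x\jn\}$, $a=x$,
followed by (iii), gives the second.
\end{proof}

These sentences have their intended meanings.  By
Corollary~\ref{cor:oga}, $F(\num n,\num k)\ev_\Omega f(n,k)$.  By (E2),
(E5) and (E7), $\cA\,(\rmat f\,\num n)$ therefore evaluates to $0$ if
$n\in W_f$ and to $1$ otherwise.  Consequently
\begin{equation}
\label{eq:meaning}
\begin{aligned}
\cA\,(\rmat f\,\num n)\text{ is $\omega$-true}&\iff n\notin W_f,\\
(\rrep f)\,\num n\text{ is $\omega$-true}&\iff n\in W_f,\\
\cA\,(\rrep f)\text{ is $\omega$-true}&\iff W_f=\mathbb N .
\end{aligned}
\end{equation}

\section{Metatheory: Fiction and Separation at One Point}
\label{sec:meta}

\subsection{True, Unprovable Atoms}

\begin{lem}[adoptable fictions]
\label{lem:bundle}
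Let $G$ be a closed, $\omega$-true atom with $\nvdash G$.  Then $G$ is
a fiction, with value $x_G$ and pedigree $\{G\}$.  OGA decides $G$ and
RGA does not.  Each of $\{G\}$ and $\{\neg G\}$ is consistent.
\end{lem}

\begin{proof}
By Corollary~\ref{cor:oga}, $\{G\}$ is consistent, so
$\nvdash\neg G$.  As an atom, $G$ is decided in OGA and has the value
$x_G$.  It is therefore a fiction, and it is the only atom in that
value.  RGA does not decide it, by Corollary~\ref{cor:rga}.  If
$\{\neg G\}$ were inconsistent, explosion would give $\neg G\vdash G$,
and cases on $G\jb$ would give $\vdash G$.
\end{proof}

\subsection{The Diagonal Point}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 2 and 3]
The positive half of part~2 is Theorem~\ref{thm:decided}.  Now let $f$
be any step function for which $W_f$ is not recursive.  One example is
the test of whether machine $n$ halts on input $n$ within $s$ steps.
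Another is the step function of a universal machine.

Let $z(n,m)$ be $1$ if $f(n,m)=0$ and $0$ otherwise, and let $Z$
represent $z$.  For each $n$, define the step function
$f_n(m,s)=z(n,m)$, represented by $Z(\num n,x)$.  It hits everywhere
iff $n\notin W_f$.  The atoms
\[
P_n=\cA\,(\rmat f\,\num n),\qquad G_n=\cA\,(\rrep f_n)
\]
are computable from $n$, and by~\eqref{eq:meaning} each is
$\omega$-true iff $n\notin W_f$.

Derivations are finite and can be checked mechanically, so
\[
U=\{n : {}\vdash P_n\ \text{ or }\ \vdash G_n\}
\]
is recursively enumerable.  By Corollary~\ref{cor:oga}, $U$ is disjoint
from the recursively enumerable set $W_f$.  If the two sets covered
$\mathbb N$, then $W_f$ would be recursive.  Fix $n$ outside both.
Then $P_n$ and $G_n$ are $\omega$-true and unprovable.
Lemma~\ref{lem:bundle} applies to both, and $G=G_n$ proves part~3.

Finally let $r=(\rrep f)\,\num n$, so that $r\hs\neg P_n$.  Since $r$
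is not $\omega$-true, it is unprovable.  It is also irrefutable,
because $\neg r$ yields $\neg\neg P_n$ by conversion, and hence $P_n$.
By Corollary~\ref{cor:rga}, RGA does not decide $r$.  This proves
part~2.
\end{proof}

\begin{rem}[terms without a value]
\label{rem:unvalued}
The sentence $r$ above is not grounded, and it is not an atom, a
negation or a disjunction.  It therefore has no fact/fiction value,
as~\cite[\S5.3]{oga} also observes.  Nor does $r\lor\neg r$, which RGA
neither proves nor refutes.  OGA proves the second sentence and not the
first.  So completeness would fail if valueless terms were all counted
as super-true, and it would also fail if none were.  The first claim of
Theorem~\ref{thm:complete} covers them by reading ``true under $w$'' as
$L_w\vdash\varphi$.  By the second claim, that reading agrees with the
value whenever there is one.
\end{rem}

\section{Related Work}
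\label{sec:related}

\paragraph{Ford's proofs.}
The only earlier proofs of Theorem~\ref{thm:main} known to us are those
of~\cite{oga}.  We compare with the account in that paper, and have not
inspected the Isabelle sources.  Its completeness argument applies
Zorn's lemma to the consistent sets of signed atoms that do not prove
$\varphi$, and then shows that a maximal one induces a valuation.  The
definition of admissibility, the truth lemma and the case split on
decided atoms are all Ford's, as is the suggestion that an enumeration
should replace Zorn's lemma.  Section~\ref{sec:complete} carries this
out, and needs neither maximality nor consistency as an invariant.

For the negative half of the separation, \cite{oga} relies on the
reflective semantics of~\cite{rga}, whose quantifier clauses search
coded proofs, and on the soundness of RGA for it.  For the G\"odel
fiction it repeats the soundness induction in the $\omega$-completion.
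Clauses (E1)--(E7), Lemma~\ref{lem:eval} and Theorem~\ref{thm:sound}
take the place of both developments.

\paragraph{Propositional completeness.}
The signed induction in Theorem~\ref{thm:complete} is Kalm\'ar's
lemma~\cite{kalmar}.  The pass through the atoms is Lindenbaum's
construction~\cite{tarski}, in its familiar form that avoids a given
formula.  Supervaluations are due to van Fraassen~\cite{vf}.

\paragraph{Inductive truth and the slash.}
Without its side condition, our evaluation relation is a least fixed
point of the kind used by Fitch~\cite{fitch}, Scott~\cite{scott} and
Kripke~\cite{kripke}.  Attaching a provability condition to a truth
clause in order to obtain a disjunction property is the slash method of
Kleene~\cite{kleene62} and Aczel~\cite{aczel}.  Tying the truth of a
universal to its provability is also the defining idea of
RGA~\cite{rga}.  What we add is the use of one slash, over an arbitrary
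context, for both of Ford's systems.

\paragraph{Incompleteness from enumerability.}
The choice of the diagonal point is the standard recursion-theoretic
proof of incompleteness~\cite{kleene43}, which~\cite{oga} also uses.
The derivation in Theorem~\ref{thm:decided} follows the outline
in~\cite[\S4.5]{oga}, and Lemma~\ref{lem:compile} is a routine
counterpart of the compiler of~\cite{rga}.

\section{Conclusion and Outlook}

The completeness of OGA depends only on its propositional rules and on
the decidedness of its atoms.  The separation from RGA and the G\"odel
fiction both come from one side condition on the universal quantifier:
the rules of RGA are sound for any context in that condition, and ATI
becomes sound when the condition is made vacuous.  We have not treated
the other results of~\cite{oga}, such as its primitive-recursive proof
checker and internal provability predicate.  A natural next step is to
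mechanize Section~\ref{sec:model} and see how much of the existing
formalization it can replace.

\end{document}
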